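\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,comma,sort&compress,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\G{\hat{G}}
\def\snr{\textsc{snr}}
\newcommand*{\tran}{^{\mathsf{T}}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{\mathbf{E}}

\title{Ridge Regression under Concept Shift,\\ One Sample at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor can lose accuracy when the rule linking inputs to labels changes after training. For ridge regression, Nguyen, Schwab and Ngampruetikorn computed the effect of this concept shift in the thermodynamic limit by differentiating a deterministic equivalent from random matrix theory. Here we give a short proof of their formula that quotes no random matrix result. We trade a fixed multiple of the population covariance for the training samples, one sample at a time, and follow the fourth moment of the error. A single scalar recursion replaces the usual three arguments for concentration, for the mean and for the stability of the self-consistent equation. The proof gives almost sure convergence, allows concept and covariate shift together, and covers non-Gaussian features.
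\end{abstract}

\section{Exact risk under distribution shift}
Models are often used on data unlike the data they were trained on, and solvable examples show what can go wrong. \citet{nguyen:24} study ridge regression under \emph{concept shift}, in which the regression coefficients change at test time. Their main result is an exact formula for prediction risk when dimension and sample size grow in proportion (see also Ref~\cite{patil:24}). It predicts a sharp threshold in the strength of the shift, beyond which additional data raises the risk.

Their derivation is brief because the probabilistic work is done by a theorem of \citet{rubio:11} on the resolvent of a sample covariance matrix. Proofs of such theorems usually have three parts. One shows that the resolvent concentrates, that its mean nearly solves a self-consistent equation, and that near solutions are close to the exact one. Since risk is quadratic in the resolvent, one then perturbs the equation and differentiates its solution. We ask how much of this work the risk formula needs.

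We start from the proposed deterministic answer and turn it into the random resolvent in $N$ equal steps. Adding samples one by one is an old idea~\cite{marchenko:67}, and \citet{cheng:24} applied it to ridge regression with adaptively chosen steps (see \S\ref{sec:related}). The risk formula is not ours either. What we contribute is the following simplification.
\begin{enumerate}
\item With equal, deterministic steps, the fourth moment of the error obeys $e_k\le(1+C/N)e_{k-1}+CN^{-3}$. This inequality does the work of all three parts above. It needs no concentration inequality, stopping time, truncation or complex analysis.
\item We treat the deterministic answer as the free variable and the penalty as an explicit function of it. Products of two resolvents then follow from an ordinary derivative, with no perturbed self-consistent equation to solve.
\item Together these steps prove the whole result of Ref~\cite{nguyen:24}, including the covariate shift version in its appendix, under weaker moment assumptions.
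\end{enumerate}

\section{Regression setting\label{sec:reg}}
\paragraph{Data.}
We observe $y_i=\beta\tran x_i+\xi_i$ for $i=1,\dots,N$. The inputs $x_i\in\mathbb R^P$ are iid with $\E xx\tran=\Sigma\ne0$. The noise terms are iid and independent of the inputs, with mean zero and variance $\sigma_\xi^2$. An independent test pair has $\E\tilde x\tilde x\tran=\tilde\Sigma$ and $\E(\tilde y\mid\tilde x)=\tilde\beta\tran\tilde x$. All parameters are deterministic and may depend on $N$. We use the usual normalization, implicit in Ref~\cite{nguyen:24}: the operator norms $\|\Sigma\|$ and $\|\tilde\Sigma\|$ and the numbers $\|\beta\|$, $\|\tilde\beta\|$, $\sigma_\xi$ and $P/N$ are at most a constant $K$. Our only other requirement is that
\begin{equation}\label{eq:moments}
\E(v\tran x)^6\le K\|v\|^6
\quad\text{and}\quad
\Var(x\tran Mx)\le KP\|M\|^2
\end{equation}
for all deterministic vectors $v$ and symmetric matrices $M$.

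After enlarging $K$, this holds whenever $x=\Sigma^{1/2}\zeta$ and $\zeta$ has independent entries with mean zero, unit variance and bounded sixth moments. Indeed, in the expansion of $\E(v\tran\zeta)^6$ only terms with no unrepeated index survive, and $\sum_j|v_j|^r\le\|v\|^r$ for $r\ge2$. Also,
\[
\Var(\zeta\tran M\zeta)=\textstyle\sum_jM_{jj}^2\Var(\zeta_j^2)+4\sum_{i<j}M_{ij}^2=O(P\|M\|^2).
\]
Applying these bounds to $\Sigma^{1/2}v$ and $\Sigma^{1/2}M\Sigma^{1/2}$ gives Eq~\eqref{eq:moments}. We thus cover both the Gaussian features of Ref~\cite{nguyen:24} and the features with $8+\varepsilon$ moments in its appendix.

\paragraph{Model.}
Fix $\lambda>0$. Collect the inputs as the columns of $X\in\mathbb R^{P\times N}$, and the responses and noise terms in $Y,\xi\in\mathbb R^N$. With $\Psi\equiv XX\tran/N$ and $G\equiv(\Psi+\lambda I)^{-1}$, the ridge estimator is
\[
\hat\beta=GXY/N=\beta-\lambda G\beta+GX\xi/N.
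\]

\paragraph{Risk.}
Prediction risk is $R(X)\equiv\E[(\hat\beta\tran\tilde x-\tilde\beta\tran\tilde x)^2\mid X]$. Averaging over $\tilde x$ and $\xi$ and using $G\Psi G=G-\lambda G^2$ splits it into bias and variance, $R=B+V$, where
\begin{align}
B(X)&=(\beta-\tilde\beta)\tran\tilde\Sigma(\beta-\tilde\beta)
-2\lambda\beta\tran G\tilde\Sigma(\beta-\tilde\beta)
+\lambda^2\beta\tran G\tilde\Sigma G\beta,\label{eq:B}\\
V(X)&=\frac{\sigma_\xi^2}{N}\tr[\tilde\Sigma G-\lambda G\tilde\Sigma G].\label{eq:V}
\end{align}
The training inputs enter only through $G$ and $G\tilde\Sigma G$.

\section{High dimensional limit\label{sec:limit}}
Let $N\to\infty$ with $P/N\to\gamma\in(0,\infty)$. Define $\nu>0$, $m$ and $\G$ by
\begin{equation}\label{eq:sc}
\nu=\frac1P\tr[\Sigma\G],\qquad
\G=(m\Sigma+\lambda I)^{-1},\qquad
m=\frac1{1+\gamma\nu}.
\end{equation}
In terms of $m$, this reads $1-m=\frac\gamma P\tr[m\Sigma(m\Sigma+\lambda I)^{-1}]$. On $[0,1]$ the left side decreases from one to zero and the right side increases from zero, so there is exactly one solution. Following Ref~\cite{nguyen:24}, we write $\nu'$ and $\G'$ for derivatives with respect to $z=-\lambda$. We also set
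\begin{equation}\label{eq:W}
a(S)\equiv\frac{\gamma m^2}{P}\tr[S\Sigma\G^2]
\quad\text{and}\quad
W\equiv\G\Big(\tilde\Sigma+\frac{a(\tilde\Sigma)}{1-a(\Sigma)}\,\Sigma\Big)\G.
\end{equation}
Since $0\preceq m\Sigma\G\preceq I$, we have $a(\Sigma)\le\gamma m\nu=1-m$. As $\nu\le K/\lambda$, the denominator satisfies
\begin{equation}\label{eq:gap}
1-a(\Sigma)\ge m\ge(1+\gamma K/\lambda)^{-1}.
\end{equation}

\begin{theorem}[Risk formula of Ref~\cite{nguyen:24}]\label{thm}
In the setting of \S\ref{sec:reg}, $B(X)-\mathcal B\to0$ and $V(X)-\mathcal V\to0$ almost surely, where
\begin{align}
\mathcal B&=(\beta-\tilde\beta)\tran\tilde\Sigma(\beta-\tilde\beta)
-2\lambda\beta\tran\G\tilde\Sigma(\beta-\tilde\beta)
+\lambda^2\beta\tran W\beta,\label{eq:Blim}\\
\mathcal V&=\frac{\sigma_\xi^2\gamma}{P}\tr[\tilde\Sigma\G-\lambda W].\label{eq:Vlim}
\end{align}
For pure concept shift, $\tilde\Sigma=\Sigma$, these expressions become
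\begin{align}
\mathcal B&=(\beta-\tilde\beta)\tran\Sigma(\beta-\tilde\beta)
-2\lambda\beta\tran\Sigma\G(\beta-\tilde\beta)
+\lambda^2\nu'\frac{\beta\tran\Sigma\G^2\beta}{\frac1P\tr[\Sigma\G^2]},\label{eq:Bcs}\\
\mathcal V&=\sigma_\xi^2\gamma(\nu-\lambda\nu').\label{eq:Vcs}
\end{align}
\end{theorem}

The covariances may be singular. They need not commute or have limiting spectra.

The idea of the proof is that adding a sample can be balanced by removing some population covariance. Suppose a positive definite matrix has inverse $Q$. Adding $xx\tran/N$ to the matrix lowers its inverse by $Qxx\tran Q/(N+x\tran Qx)$. Subtracting $m\Sigma/N$ raises the inverse by about $mQ\Sigma Q/N$. If $\frac1P\tr[\Sigma Q]$ is near $\nu$, the two changes nearly cancel on average, by Eq~\eqref{eq:sc}. Making this exchange $N$ times turns $m\Sigma+\lambda I$ into $\Psi+\lambda I$. The drift in each step is controlled by the error made so far, which starts at zero. Appendices~\ref{appx:risk} and~\ref{appx:traces} contain the full proof.

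\subsection{Isotropic features}
The phase transition of Ref~\cite{nguyen:24} follows in a few lines. Take $\Sigma=\tilde\Sigma=I$, so that $\G=\nu I$. Let $\kappa\equiv\|\tilde\beta\|/\|\beta\|$, let $\theta$ be the angle between $\beta$ and $\tilde\beta$, and fix $\snr\equiv\|\beta\|^2/\sigma_\xi^2$. For the penalty $\lambda=\gamma/\snr$ we have $\sigma_\xi^2\gamma=\lambda\|\beta\|^2$. The terms with $\nu'$ in Eqs~\eqref{eq:Bcs} and~\eqref{eq:Vcs} then cancel, leaving
\[
\mathcal B+\mathcal V=\|\beta\|^2\big[\kappa^2+(1-2\kappa\cos\theta)\,\ell\big],
\qquad \ell\equiv1-\lambda\nu=m\nu\in(0,1).
\]
Equating $m=1-\gamma\ell$ with $m=\lambda\ell/(1-\ell)$ gives
\[
\frac1\gamma=\ell+\frac{\ell}{\snr\,(1-\ell)},
\]
so $\ell$ increases from zero to one with the number of samples per dimension. More data therefore lowers the risk if $\kappa\cos\theta>1/2$, raises it if $\kappa\cos\theta<1/2$, and has no effect at the threshold.

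\subsection{Anisotropic features}
Suppose $\Sigma=\tilde\Sigma$ has eigenvalues $s_j$ with multiplicities $\rho_jP$. Let $\beta_j$ be the component of $\beta$ in the $j$th eigenspace, and define $\kappa_j$ and $\theta_j$ within that space. There $\G$ acts as the scalar $g_j\equiv(ms_j+\lambda)^{-1}$, and Eq~\eqref{eq:Bcs} becomes
\[
\mathcal B=\sum_js_j\|\beta_j\|^2\Big[1-2\kappa_j\cos\theta_j+\kappa_j^2
-2\lambda g_j(1-\kappa_j\cos\theta_j)
+\frac{\lambda^2\nu'g_j^2}{\sum_i\rho_is_ig_i^2}\Big].
\]
With two eigenvalues, this is the two-scale formula of Ref~\cite{nguyen:24}.

\section{Related works\label{sec:related}}
Exact formulas for in-distribution ridge risk appear in Refs~\cite{dobriban:18,hastie:22}, among others. \citet{patil:24} treat both kinds of shift, and also allow nonlinear responses and some negative penalties. These works and Ref~\cite{nguyen:24} build on existing random matrix theorems. From them we take the device of obtaining two resolvents by differentiating one.

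Direct proofs of the underlying deterministic equivalents treat fluctuations and means separately, by leave-one-out arguments~\cite{louart:18,misiakiewicz:24} or by the Poincar\'e inequality and Gaussian integration by parts~\cite{pastur:11}. They then compare approximate and exact solutions of the self-consistent equation. The short proof of the Marchenko--Pastur law by \citet{yaskov:15} has the same three parts. It concerns the normalized trace for isotropic data, which does not give Theorem~\ref{thm}. The elementary analysis of \citet{mourtada:22} gives upper bounds on risk rather than its limit.

Recently, \citet{stark:26} reported a counterexample to an averaging lemma used in Ref~\cite{rubio:11}. They give new proofs for $G$ and $G\Sigma G$, with rates under four moments and almost sure convergence under eight. Their argument combines fluctuation and bias estimates for the Stieltjes transform with new averaging bounds for leave-one-out quadratic forms. We need no averaging bound, because each new sample is independent of the matrix to which it is added.

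The closest method to ours is that of \citet{cheng:24}, who join the population and sample resolvents by an approximate martingale. They choose the amount of covariance removed at each step from the data, and control the resulting random path with stopping times and Hanson--Wright bounds. This longer argument yields sharp dimension-free estimates under stronger tail assumptions. We keep their idea of interpolating, but fix the steps in advance. The path then ends exactly at the desired matrix and is uniformly positive definite for every realization of the data. Fixed steps create a drift, which our recursion absorbs.

Other ingredients are older. \citet{marchenko:67} already added rank-one terms successively, arriving at a first-order differential equation. Our path is a discrete analogue of its characteristics; see Refs~\cite{soosten:19,ma:26} for continuous-time methods of this kind. Exchanging summands one by one goes back to Lindeberg. That the self-consistent equation has an explicit inverse is classical~\cite{silverstein:95}, and we use a matrix version of this fact.

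\section{Conclusion and outlook}
The risk of ridge regression under concept and covariate shift follows from the Sherman--Morrison formula, one moment recursion and Taylor's theorem. The price is a constant that grows exponentially in a power of $1/\lambda$. This does not affect Theorem~\ref{thm}, where $\lambda>0$ is fixed, but the argument as written does not reach the ridgeless limit or the sharp rates of Refs~\cite{cheng:24,stark:26}. It would be interesting to know whether equal steps suffice in those regimes too.

\appendix

\section{From resolvents to prediction risk\label{appx:risk}}
Write $M_1\simeq M_2$ if $\tr[\Theta(M_1-M_2)]\to0$ almost surely for every deterministic sequence $\Theta$ with bounded trace norm $\|\Theta\|_1$. Appendix~\ref{appx:traces} proves that, for deterministic $S\succeq0$ with $\|S\|\le K$,
\begin{equation}\label{eq:equiv}
G\simeq\G
\quad\text{and}\quad
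GSG-a(S)\,G\Sigma G\simeq\G S\G.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm}]
Taking $S=\Sigma$ and using Eq~\eqref{eq:gap} gives $G\Sigma G\simeq\G\Sigma\G/(1-a(\Sigma))$. Taking $S=\tilde\Sigma$ then gives $G\tilde\Sigma G\simeq W$. In Eqs~\eqref{eq:B} and~\eqref{eq:V}, the matrices $G$ and $G\tilde\Sigma G$ are traced against $\tilde\Sigma(\beta-\tilde\beta)\beta\tran$, $\beta\beta\tran$, $\tilde\Sigma/N$ and $I/N$, all of bounded trace norm. Since $P/N\to\gamma$, Eqs~\eqref{eq:Blim} and~\eqref{eq:Vlim} follow.

It remains to put these expressions in the notation of Ref~\cite{nguyen:24}. Differentiating Eq~\eqref{eq:sc} in $z=-\lambda$ gives\footnote{The $\nu$-derivative of $\nu-\frac1P\tr[\Sigma\G]$ is $1-a(\Sigma)>0$, so $\nu$ is analytic near $z=-\lambda$ by the implicit function theorem. As $\nu'>0$, it maps points just above the real axis into $\mathbb C^+$. It is therefore the branch specified in Ref~\cite{nguyen:24}.}
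\[
\G'=\G^2+\gamma m^2\nu'\,\Sigma\G^2
\quad\text{and}\quad
\nu'=\frac1P\tr[\Sigma\G']=\frac{\frac1P\tr[\Sigma\G^2]}{1-a(\Sigma)}.
\]
Hence, by Eq~\eqref{eq:W},
\[
W=\frac{\nu'}{\frac1P\tr[\Sigma\G^2]}\,
\G\big(\tilde\Sigma+a(\tilde\Sigma)\Sigma-a(\Sigma)\tilde\Sigma\big)\G,
\qquad
\tr W=\tr[\tilde\Sigma\G^2]+Pa(\tilde\Sigma)\nu'=\tr[\tilde\Sigma\G'].
\]
With these substitutions and $1/P=\nu/\tr[\Sigma\G]=\nu'/\tr[\Sigma\G']$, Eqs~\eqref{eq:Blim} and~\eqref{eq:Vlim} are the general formulas in Appendix~A of Ref~\cite{nguyen:24}. For $\tilde\Sigma=\Sigma$ they are Eqs~\eqref{eq:Bcs} and~\eqref{eq:Vcs}.
\end{proof}

\section{Convergence of resolvent traces\label{appx:traces}}
Let $\tau(M)\equiv\frac1N\tr[\Sigma M]$, so that $|\tau(M)|\le K^2\|M\|$. For a symmetric positive definite matrix $D$, define
\[
\mu(D)\equiv\frac1{1+\tau(D^{-1})}\in(0,1].
\]
Below, $C$ and the constants in $O(\cdot)$ are deterministic and depend only on $K$, $\lambda$ and the number $c$ in Lemma~\ref{lem:one}. Matrix errors are measured in operator norm. We first treat a single resolvent.

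\begin{lemma}\label{lem:one}
Let $D\succ0$ be deterministic, put $\mu=\mu(D)$, and suppose that $D-\mu\Sigma\succeq cI$ with $c>0$. Then, for every deterministic $\Theta$,
\[
\E\Big(\tr\Theta\big[(\Psi+D-\mu\Sigma)^{-1}-D^{-1}\big]\Big)^4\le C\|\Theta\|_1^4\,N^{-2}.
\]
\end{lemma}

\begin{proof}
For $0\le k\le N$ set
\[
G_k\equiv\Big(D+\frac1N\sum_{i\le k}(x_ix_i\tran-\mu\Sigma)\Big)^{-1}
\quad\text{and}\quad
e_k\equiv\sup_{\|u\|=1}\E\big(u\tran(G_k-G_0)u\big)^4.
\]
Diagonalizing the symmetric part of $\Theta$ and using the triangle inequality in $L^4$ gives
\begin{equation}\label{eq:triangle}
\E\big(\tr\Theta(G_k-G_0)\big)^4\le\|\Theta\|_1^4\,e_k.
\end{equation}
It is thus enough to show that $e_N\le CN^{-2}$.

\emph{One exchange.}
Fix $k\ge1$. Write $x=x_k$, and let $\E_x$ denote the average over $x$ alone. The matrix $Q\equiv(G_{k-1}^{-1}-\mu\Sigma/N)^{-1}$ is independent of $x$. Each of $G_{k-1}$, $Q$ and $G_k$ is the inverse of a matrix that dominates $D-\mu\Sigma$, so each lies between $0$ and $I/c$. The Sherman--Morrison formula and the resolvent identity give, with $q\equiv x\tran Qx/N\ge0$,
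\[
G_k=Q-\frac1N\frac{Qxx\tran Q}{1+q},
\qquad
G_{k-1}=Q-\frac\mu NQ\Sigma G_{k-1}=Q-\frac\mu NQ\Sigma Q+O(N^{-2}).
\]
Fix a unit vector $u$ and put $w\equiv(u\tran Qx)^2$. Then $\E_xw=u\tran Q\Sigma Qu$, so
\begin{equation}\label{eq:step}
\Delta\equiv u\tran(G_k-G_{k-1})u=\frac1N\Big(\mu\E_xw-\frac w{1+q}\Big)+O(N^{-2}).
\end{equation}
By Eq~\eqref{eq:moments}, $\E_xw^3\le C$. Since $|\Delta|\le C(1+w)/N$ and also $|\Delta|\le1/c$, we obtain
\begin{equation}\label{eq:size}
\E_x\Delta^2\le CN^{-2}
\quad\text{and}\quad
\E_x\Delta^4\le c^{-1}\E_x|\Delta|^3\le CN^{-3}.
\end{equation}

\emph{The drift.}
Let $r\equiv\tau(G_{k-1}-G_0)$. Because $\mu=1/(1+\tau(G_0))$ and $Q=G_{k-1}+O(N^{-1})$,
\[
\Big|\mu-\frac1{1+q}\Big|\le|q-\tau(G_0)|\le|q-\tau(Q)|+\frac CN+|r|.
\]
Under $\E_x$, the variable $q$ has mean $\tau(Q)$ and, by Eq~\eqref{eq:moments}, variance at most $C/N$. Averaging Eq~\eqref{eq:step} and applying the Cauchy--Schwarz inequality therefore gives
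\begin{equation}\label{eq:drift}
|\E_x\Delta|\le\frac1N\E_x\Big[w\,\Big|\mu-\frac1{1+q}\Big|\Big]+\frac C{N^2}
\le\frac CN\big(|r|+N^{-1/2}\big).
\end{equation}

\emph{The recursion.}
Let $f\equiv u\tran(G_{k-1}-G_0)u$, which does not depend on $x$. As $4f\Delta^3\le2f^2\Delta^2+2\Delta^4$, we have $(f+\Delta)^4\le f^4+4f^3\Delta+8f^2\Delta^2+3\Delta^4$. By Eqs~\eqref{eq:size} and~\eqref{eq:drift},
\[
\E_x(f+\Delta)^4\le f^4+\frac CN\big(|f|^3|r|+|f|^3N^{-1/2}+f^2N^{-1}+N^{-2}\big).
\]
Each term in the parentheses is a monomial of degree four in $|f|$, $|r|$ and $N^{-1/2}$, and so is at most $f^4+r^4+N^{-2}$. Now $\E f^4\le e_{k-1}$ by definition, and $\E r^4\le Ce_{k-1}$ by Eq~\eqref{eq:triangle} with $\Theta=\Sigma/N$. Taking expectations and then the supremum over $u$ yields
\[
e_k\le(1+C/N)\,e_{k-1}+CN^{-3}.
\]
Thus $e_k+N^{-2}$ grows by a factor of at most $1+C/N$ per step. Since $e_0=0$, we conclude that $e_N\le\exp(C)N^{-2}$.
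\end{proof}

Next we differentiate with respect to $D$ to obtain the product of two resolvents.

\begin{lemma}\label{lem:two}
Eq~\eqref{eq:equiv} holds for every deterministic $S\succeq0$ with $\|S\|\le K$.
\end{lemma}

\begin{proof}
For $h\ge0$ put
\[
D_h\equiv m\Sigma+\lambda I+hS,\qquad
\mu_h\equiv\mu(D_h),\qquad
A_h\equiv D_h-\mu_h\Sigma,
\]
where $m$ is the number in Eq~\eqref{eq:sc} and does not vary with $h$. A dot denotes $d/dh$. For any smooth invertible matrix function $M$,
\begin{equation}\label{eq:inverse}
\tfrac{d}{dh}M^{-1}=-M^{-1}\dot MM^{-1},\qquad
\tfrac{d^2}{dh^2}M^{-1}=M^{-1}\big(2\dot MM^{-1}\dot M-\ddot M\big)M^{-1}.
\end{equation}
As $D_h\succeq\lambda I$, the first two derivatives of $D_h^{-1}$ are bounded by $C$, and hence so are those of $\mu_h$ and $A_h$. At $h=0$ we have $D_0^{-1}=\G$ and $\tau(\G)=\nu P/N$. Therefore $\mu_0=m+o(1)$ and $\dot\mu_0=\mu_0^2\,\tau(\G S\G)=a(S)+o(1)$, which gives
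\begin{equation}\label{eq:A0}
A_0=\lambda I+o(1)
\quad\text{and}\quad
\dot A_0=S-a(S)\Sigma+o(1).
\end{equation}
In particular, there is an $h_0>0$, independent of $N$, such that $A_h\succeq\frac\lambda2I$ for all $h\in[0,h_0]$ and all large $N$.

Fix a sequence $\Theta$ with $\|\Theta\|_1\le1$ and let
\[
F(h)\equiv\tr\Theta\big[(\Psi+A_h)^{-1}-D_h^{-1}\big].
\]
By Lemma~\ref{lem:one}, $\E F(h)^4$ is summable over large $N$ for each $h\in[0,h_0]$. So, almost surely, $F(h)\to0$ for every rational $h\in[0,h_0]$. By Eq~\eqref{eq:inverse}, $|\ddot F|\le C$ on this interval for every realization of the data. Taylor's theorem gives
\[
|\dot F(0)|\le|F(h)-F(0)|/h+Ch.
\]
Letting $N\to\infty$ and then $h\to0$ through the rationals shows that $\dot F(0)\to0$ almost surely. Finally, Eqs~\eqref{eq:inverse} and~\eqref{eq:A0} give
\[
F(0)=\tr\Theta[G-\G]+o(1),\qquad
\dot F(0)=\tr\Theta\big[\G S\G-G(S-a(S)\Sigma)G\big]+o(1),
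\]
which proves both parts of Eq~\eqref{eq:equiv}.
\end{proof}

The full sixth moment was used only in the second bound of Eq~\eqref{eq:size}. If the exponent $6$ in Eq~\eqref{eq:moments} is lowered to $4+2\delta$ with $0<\delta\le1$, that bound becomes $CN^{-2-\delta}$, and Lemma~\ref{lem:one} holds with $N^{-1-\delta}$ in place of $N^{-2}$. This is still summable, so Theorem~\ref{thm} is unchanged.

\end{document}
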